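# Preconditioned Douglas-Rachford algorithms with a varying number of inner iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** The preconditioned Douglas-Rachford iteration (PDR) converges if its linear subproblem is treated by any fixed number of steps of a feasible preconditioner. We ask whether this number may change between outer iterations. The question is answered, in finite dimensions, for stationary ergodic schedules whose largest value is at most three times the smallest: PDR converges almost surely for every problem with a saddle point if and only if the numbers are independent. Independence is necessary for all stationary ergodic schedules with finitely many values. In particular, a coin may be tossed between one and two inner iterations, whereas alternating between them, or following any other non-constant periodic schedule, can lead to exponential divergence. The counterexamples use the discrete gradient, the symmetric Red-Black Gauss-Seidel preconditioner and a smooth convex penalty constructed from the law of the schedule. For $L^1$-TV denoising itself, cycling is shown for suitable periodic schedules, parameters and initial guesses.

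**Keywords** Preconditioned Douglas-Rachford iteration · Inner iterations · Symmetric Gauss-Seidel method · Variable metric · Stationary sequences

## 1 Introduction

This paper is concerned with the iterative solution of saddle-point problems

$$\min_{x\in \operatorname{dom}\mathcal F}\ \max_{y\in\operatorname{dom}\mathcal G}\ \langle \mathcal Kx,y\rangle+\mathcal F(x)-\mathcal G(y), \tag{1}$$

where $\mathcal K:X\to Y$ is a linear map between finite-dimensional Hilbert spaces and $\mathcal F,\mathcal G$ are proper, convex and lower semi-continuous. The Douglas-Rachford method for (1) solves a linear system in every step. Bredies and Sun [2, 3] showed that $n$ warm-started steps of a feasible preconditioner may replace this solve, for any $n\ge1$ and without error control. Accordingly, $n$ is a free parameter of their TV and TGV denoising algorithms.

Since every value of $n$ works, it is natural to use $n_k$ inner iterations in step $k$, for instance to spend an extra sweep in every second step. Does convergence survive? We show that, for stationary ergodic sequences $(n_k)$ with $\max n_k\le3\min n_k$, convergence is guaranteed exactly when the $n_k$ are independent. Thus the schedules $1,1,1,\dots$ and $2,2,2,\dots$ are safe, and so is a random choice between $1$ and $2$, but $1,2,1,2,\dots$ is not. Neither is $100,101,100,101,\dots$, nor a Markov chain with arbitrarily small non-zero correlation.

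Let us relate this to earlier work. The results in [2–4, 15] concern a fixed inner procedure. Inexact Douglas-Rachford methods allow the inner work to vary, but need summable errors [11] or an error test [12]. Variable metric results [9, 13, 16] need the increases of the metric to be summable, which excludes an inexact inner solver whose bounded iteration count drops infinitely often. The stochastic methods in [5, 10] sample blocks of the dual variable. For multi-block ADMM, the cyclic order can diverge [7], while random permutations converge in expectation for linear systems [17]. There, however, the individual update rules are not convergent methods, whereas here each of them is. Parametric resonance of primal-dual dynamics with periodically modulated coefficients is studied in [1]. Resonance needs a modulation that is tuned to a weakly damped mode, and we use it only in Section 5. Our main construction applies to every kind of dependence. We are not aware of an earlier characterization of the admissible schedules.

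The paper is organized as follows. Section 2 states the method and the main theorem. Section 3 proves convergence for independent schedules, and Section 4 constructs a divergent problem for each dependent schedule. Section 5 treats $L^1$-TV denoising. The last section discusses the scope of the results.

## 2 Preconditioned Douglas-Rachford Iterations with Schedules

Let $\sigma>0$ and $T=I+\sigma^2\mathcal K^*\mathcal K$. As in [2], a symmetric $M$ is a *feasible preconditioner* if $M-T\ge0$. Then $S=I-M^{-1}T$ is self-adjoint for the scalar product $\langle T\cdot,\cdot\rangle$ and has its eigenvalues in $[0,1)$. Performing $n$ inner iterations $x\mapsto x+M^{-1}(b-Tx)$ amounts to

$$x\mapsto x+B_n(b-Tx),\qquad B_n=(I-S^n)T^{-1}.$$

The resulting method is shown in Table 1.

| PDR with schedule | Solve (1) |
|---|---|
| Initialization | $(x^0,\bar x^0,\bar y^0)\in X\times X\times Y$, $\sigma>0$, $M$ feasible for $T$ |
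| Iteration | $b^k=\bar x^k-\sigma\mathcal K^*\bar y^k$ |
| | $x^{k+1}=x^k+B_{n_k}(b^k-Tx^k)$ |
| | $y^{k+1}=\bar y^k+\sigma\mathcal Kx^{k+1}$ |
| | $\bar x^{k+1}=\bar x^k+(I+\sigma\partial\mathcal F)^{-1}[2x^{k+1}-\bar x^k]-x^{k+1}$ |
| | $\bar y^{k+1}=\bar y^k+(I+\sigma\partial\mathcal G)^{-1}[2y^{k+1}-\bar y^k]-y^{k+1}$ |

Table 1: PDR with $n_k$ inner iterations in step $k$.

By the *Red-Black setting* we mean the following data from [2, Section 4.1]. The space $X$ consists of the images on an $N_x\times N_y$ grid with $N_x,N_y\ge3$, and $Y=X^2$. The operator $\mathcal K=\nabla$ is the forward-difference gradient, so that $T=I-\sigma^2\Delta$ with the five-point Neumann Laplacian. A pixel $(i,j)$ is red if $i+j$ is even and black otherwise. One inner iteration solves the equations of $Tx=b$ for the red pixels, then for the black pixels, and then for the red pixels again. This preconditioner is feasible [2].

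**Definition 1** A *schedule* is a stationary ergodic sequence $(n_k)$ of random variables with values in a finite set $\mathcal N$ of positive integers. It is *independent* if the $n_k$ are mutually independent, and *dependent* otherwise.

We may assume that a schedule is indexed by $k\in\mathbf Z$. Examples are periodic sequences with uniformly distributed phase and stationary irreducible Markov chains. Problems and initial guesses are always deterministic.

**Theorem 1** *Let $(n_k)$ be a schedule.*

*(i) Suppose that it is independent and that $\max\mathcal N\le3\min\mathcal N$. Then, for every problem (1) with a saddle point, every $\sigma>0$, every feasible $M$ and every initial guess, $(x^k,y^k)$ converges almost surely to a saddle point.*

*(ii) Suppose that it is dependent. Consider the Red-Black setting with any $\sigma>0$, any $N_y\ge3$ and any odd $N_x\ge N_0$, where $N_0$ depends only on the law of the schedule. Then there are an initial guess and a proper, convex, lower semi-continuous $\mathcal G$ such that, with $\mathcal F=0$, the origin is a saddle point and*

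$$\limsup_{k\to\infty}\|x^k\|^{1/k}>1\qquad\text{almost surely.}$$

*The primal objective $\mathcal G^*\circ\nabla$ is finite and has a Lipschitz continuous derivative.*

A non-constant periodic schedule is dependent, and each of its phases has positive probability. This gives a deterministic consequence.

**Corollary 1** *A periodic sequence $(n_k)$ yields convergence for all problems (1) with a saddle point, all step-sizes, all feasible preconditioners and all initial guesses if and only if it is constant.*

Both proofs use a reformulation in the style of the primal-dual method [6].

**Lemma 1** *Let $Ax=(x,\sigma\mathcal Kx)$, $\mathcal H(v_1,v_2)=(\sigma\mathcal F)^*(v_1)+\sigma\mathcal G(v_2)$ and $v^k=(x^k-\bar x^k,\ \bar y^k+\sigma\mathcal Kx^k)$. Then $T=A^*A$ and*

$$\begin{cases}x^{k+1}=x^k-B_{n_k}A^*v^k,\\ v^{k+1}=(I+\partial\mathcal H)^{-1}\big[v^k+A(2x^{k+1}-x^k)\big].\end{cases} \tag{2}$$

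*A pair $(x,v)$ is a fixed point if and only if $(x,v_2)$ is a saddle point of (1) and $v_1=-\sigma\mathcal K^*v_2$.*

*Proof* We have $A^*v^k=Tx^k-b^k$, which gives the first line. The argument of the resolvent equals $(2x^{k+1}-\bar x^k,\,2y^{k+1}-\bar y^k)$, so the second line follows from Table 1 and Moreau's identity. Fixed points are characterized by $A^*v=0$ and $Ax\in\partial\mathcal H(v)$. These are the stated conditions. □

*Remark 1* The variant PDRQ of [2], for $\mathcal F(x)=\frac12\langle Qx,x\rangle-\langle f_0,x\rangle$, also has the form (2). Take $A=((\sigma Q)^{1/2},\sigma\mathcal K)$, choose $c$ with $A^*c=\sigma f_0$, and let

$$v^k=\big((\sigma Q)^{1/2}x^k,\ \bar y^k+\sigma\mathcal Kx^k\big)-c,\qquad \mathcal H(v)=\tfrac12\|v_1+c_1\|^2+\sigma\mathcal G(v_2+c_2).$$

The TGV algorithms of [2] run their inner iterations on an operator $T'\ge T$. As in [4, Section 2.2], this is covered by appending to $A$ the block $(T'-T)^{1/2}$, with a dual variable constrained to be zero. Section 3 uses only (2) with an injective $A$ and $T=A^*A$, so Theorem 1(i) holds for these algorithms as well.

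## 3 Convergence for Independent Schedules

We measure distances in the metric of the mean preconditioner. The following lemma shows that the fluctuations around this mean cost less than the iteration dissipates.

**Lemma 2** *Let $\max\mathcal N\le3\min\mathcal N$, $g\in[0,1)$, $p=1-g^{n_0}$ and $\bar p=\mathbb Ep$. For all sufficiently small $\eta>0$,*

$$\frac{\mathbb Ep^2}{\bar p}+\frac{\mathbb E(1-p)^2}{1-\eta}-1-\eta<0. \tag{3}$$

*Proof* For $g=0$, the left-hand side is $-\eta$. For $g>0$, it suffices to prove (3) for $\eta=0$, where it is equivalent to

$$\frac{1+\bar p}{\bar p^2}\cdot\frac{\operatorname{Var}p}{1-\bar p}<1.$$

Put $\gamma=g^{\min\mathcal N}$ and $s=1-\bar p$. The variable $1-p$ has mean $s$ and values in $[\gamma^3,\gamma]$. Hence

$$\frac{\operatorname{Var}p}{s}\le\frac{(\gamma-s)(s-\gamma^3)}{s}=\gamma+\gamma^3-s-\frac{\gamma^4}{s}\le\gamma(1-\gamma)^2.$$

Since $\bar p\ge1-\gamma$, the first factor is at most $(2-\gamma)/(1-\gamma)^2$. The product is therefore at most $\gamma(2-\gamma)<1$. □

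*Proof of Theorem 1(i).* Equip $X$ with the scalar product $\langle T\cdot,\cdot\rangle$. Then $A$ is an isometry. With the new adjoint, the first line of (2) reads $x^{k+1}=x^k-P_kr^k$, where $r^k=A^*v^k$ and $P_k=I-S^{n_k}$. All $P_k$ are diagonal in one orthonormal basis, and $\bar P=\mathbb EP_k$ satisfies $0<\bar P\le I$.

Choose $\eta\in(0,1)$ such that (3) holds for all eigenvalues $g$ of $S$. With $r=A^*v$, let

$$\mathcal V(x,v)=\langle\bar P^{-1}x,x\rangle-2\langle x,r\rangle+\|v\|^2+\eta\|r\|^2.$$

This quadratic form is positive definite, because it is at least $\|x-r\|^2+(\|v\|^2-\|r\|^2)+\eta\|r\|^2$.

Subtract a fixed point from $(x^k,v^k)$. This does not change $r^k$. Monotonicity of $\partial\mathcal H$ gives $\langle v^k-v^{k+1}+A(2x^{k+1}-x^k),v^{k+1}\rangle\ge0$, that is,

$$\|v^{k+1}\|^2-2\langle x^{k+1},r^{k+1}\rangle\le\|v^k\|^2-\|v^{k+1}-v^k\|^2-2\langle P_kr^k,r^{k+1}\rangle. \tag{4}$$

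Let $\mathbb E_k$ be the expectation conditional on $n_0,\dots,n_{k-1}$. By independence,

$$\mathbb E_k\langle\bar P^{-1}x^{k+1},x^{k+1}\rangle=\langle\bar P^{-1}x^k,x^k\rangle-2\langle x^k,r^k\rangle+\mathbb E_k\langle\bar P^{-1}P_kr^k,P_kr^k\rangle. \tag{5}$$

Maximizing over $r^{k+1}$ shows that

$$\eta\|r^{k+1}\|^2-\|r^{k+1}-r^k\|^2-2\langle P_kr^k,r^{k+1}\rangle\le\frac{\|(I-P_k)r^k\|^2}{1-\eta}-\|r^k\|^2. \tag{6}$$

Put $D_k=\|v^{k+1}-v^k\|^2-\|r^{k+1}-r^k\|^2\ge0$. Combining (4)–(6) and applying (3) in each eigendirection, we find $c>0$ with

$$\mathbb E_k\mathcal V(x^{k+1},v^{k+1})\le\mathcal V(x^k,v^k)-\mathbb E_kD_k-c\|r^k\|^2.$$

The conclusion follows by the standard argument of [8]. Almost surely, $\sum_k(D_k+\|r^k\|^2)<\infty$, so $r^k$, $x^{k+1}-x^k$ and $v^{k+1}-v^k$ tend to zero. By supermartingale convergence, the $\mathcal V$-distance of the iterates to a given fixed point converges almost surely. This holds simultaneously for a countable dense set of fixed points, and hence for all of them. The iterates are thus bounded, and each cluster point is a fixed point. The distance to such a cluster point converges, necessarily to zero. Finally, $y^{k+1}=v_2^k+\sigma\mathcal K(x^{k+1}-x^k)$ has the same limit as $v_2^k$. □

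## 4 Divergence for Dependent Schedules

We construct a problem for which (2) consists of a slow oscillator $\dot\xi=-m\lambda$, $\dot\lambda=\xi$ and some fast, damped variables. The fast variables remember the recent values of $n_k$. If the schedule is dependent, this memory changes the *mobility* $m$ by an amount that depends on the slope of the resolvent. We then let the slope depend on the phase of the oscillator, so that every revolution increases the amplitude. The separation of time scales follows the usual pattern of averaging theory [14]; all estimates that we need are proved below.

### 4.1 The Mobility

Let $d\ge1$, and let $C=(C(n))_{n\in\mathcal N}$ be a family of symmetric matrices

$$C(n)=\begin{bmatrix}a(n)&\beta(n)^T\\ \beta(n)&\Gamma(n)\end{bmatrix},\qquad a(n)\in\mathbf R,\quad\beta(n)\in\mathbf R^d,\quad\Gamma(n)\in\mathbf R^{d\times d}.$$

Write $a_k,\beta_k,\Gamma_k$ for the values at $n_k$, and $\bar a,\bar\beta,\bar\Gamma$ for their means. Let $\gamma_-$ and $\gamma_+$ be the smallest and the largest eigenvalue occurring among the $\Gamma(n)$. We call $C$ *admissible* if all $C(n)$ are positive definite and $\gamma_++2\gamma_+^2/\gamma_-<\frac14$.

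For a slope $t\in(0,\frac12]$, consider the recursion for $\omega=(\zeta,\mu)\in\mathbf R^d\times\mathbf R^d$ given by

$$\zeta^{k+1}=\zeta^k-\beta_k-\Gamma_k\mu^k,\qquad\mu^{k+1}=t(\mu^k+2\zeta^{k+1}-\zeta^k). \tag{7}$$

Put $q=t/(1-t)$ and

$$\|\omega\|_t=q|\zeta|+\frac{\gamma_-}{2\gamma_+}|\mu-q\zeta|.$$

**Lemma 3** *Let $C$ be admissible. Each step of (7) is a contraction in $\|\cdot\|_t$ with factor $1-q\gamma_-/2$. There is a unique bounded solution $\omega_*^k(t)=(\zeta_*^k(t),\mu_*^k(t))$, $k\in\mathbf Z$. On compact subintervals of $(0,\frac12]$, it is bounded and Lipschitz in $t$, uniformly in $k$ and in the realization of the schedule. The mobility*

$$m(t)=\mathbb E\,m_k(t),\qquad m_k(t)=a_k+\beta_k^T\mu_*^k(t),$$

*satisfies $m(0+)=\bar a-\bar\beta^T\bar\Gamma^{-1}\bar\beta>0$. With $H_k=I-\Gamma_k$ and $\bar H=I-\bar\Gamma$,*

$$m(0+)-m(\tfrac12)=\mathcal D(C):=\sum_{l\ge1}\Big(\mathbb E\big[\beta_l^TH_{l-1}\cdots H_1\beta_0\big]-\bar\beta^T\bar H^{\,l-1}\bar\beta\Big). \tag{8}$$

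*Proof* In the variables $w=q\zeta$ and $e=\mu-w$, the recursion is

$$w^{k+1}=w^k-q\big(\beta_k+\Gamma_k(w^k+e^k)\big),\qquad e^{k+1}=te^k+(1-2t)(w^{k+1}-w^k). \tag{9}$$

Its linear part satisfies

$$|w^{k+1}|\le(1-q\gamma_-)|w^k|+q\gamma_+|e^k|,\qquad|e^{k+1}|\le\tfrac12|e^k|+q\gamma_+(|w^k|+|e^k|).$$

Add $\gamma_-/(2\gamma_+)$ times the second inequality to the first. The two parts of the norm are then multiplied by at most $1-q\gamma_-/2$ and $\frac34$, respectively. This proves the contraction property.

Iterating from the infinite past gives the bounded solution. It is a fixed measurable function of the shifted schedule, hence stationary and ergodic. The difference of the solutions for $t$ and $\tilde t$ solves the linear recursion for $t$ with a forcing of order $|t-\tilde t|$. This gives the Lipschitz bound.

The forcing in (9) is $\mathcal O(q)$, so $w^k$ and $e^k$ stay uniformly bounded as $t\to0$. Then (9) yields $w^{k+1}-w^k=\mathcal O(q)$ and $e^k=\mathcal O(q)$, and therefore $\mu_*^{k+1}-\mu_*^k=\mathcal O(q)$. If $\phi:\mathcal N\to\mathbf R$ satisfies $\mathbb E\phi(n_0)=0$, stationarity gives, for every $L$,

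$$\mathbb E[\phi(n_0)\mu_*^0]=\frac1L\sum_{k=0}^{L-1}\mathbb E[\phi(n_k)\mu_*^k]=\mathbb E\Big[\mu_*^0\,\frac1L\sum_{k=0}^{L-1}\phi(n_k)\Big]+\mathcal O(Lq).$$

By the ergodic theorem, the left-hand side tends to zero as $t\to0$. Stationarity of $\zeta_*^k$ gives $\mathbb E[\beta_0+\Gamma_0\mu_*^0]=0$. Consequently, $\mathbb E\mu_*^0\to-\bar\Gamma^{-1}\bar\beta$ and $m(t)\to\bar a-\bar\beta^T\bar\Gamma^{-1}\bar\beta$. This is a Schur complement of $\mathbb EC(n_0)$, so it is positive.

For $t=\frac12$, we have $e^k=0$ and $\mu_*^{k+1}=H_k\mu_*^k-\beta_k$. Expanding this recursion and using $\bar\Gamma^{-1}=\sum_{l\ge1}\bar H^{l-1}$ gives (8). □

### 4.2 Detecting Dependence

For an independent schedule, every term in (8) vanishes. The converse holds as well, although symmetric matrices cannot distinguish a schedule from its time reversal.

**Lemma 4** *If the schedule is dependent, there is a $d\ge1$ such that $\mathcal D(C)\ne0$ for a dense set of admissible families $C$.*

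*Proof* The series (8) consists of polynomials in the entries of $C$. It converges locally uniformly, also for complex entries, as long as $\|I-\Gamma(n)\|<1$ for all $n$. Hence $\mathcal D$ is real analytic on a convex open set containing the admissible families. It suffices to show that it does not vanish identically for all $d$.

Suppose that it does. The $l$-th term of (8) is homogeneous of degree $l-1$ in $H=I-\Gamma$. So each term vanishes separately, for all $\beta$ and all symmetric $H$. Given $\phi_0,\dots,\phi_d:\mathcal N\to\mathbf R$ and $s,s'\in\mathbf R$, take

$$\beta(n)=s\,\phi_0(n)e_1+s'\phi_d(n)e_d,\qquad H(n)=\sum_{i=1}^{d-1}\phi_i(n)\,(e_ie_{i+1}^T+e_{i+1}e_i^T),$$

where $e_i$ are the unit vectors. There is only one nearest-neighbor path with $d-1$ steps from $1$ to $d$. The coefficient of $ss'$ in the term $l=d$ therefore gives

$$\mathbb E\prod_{i=0}^d\phi_i(n_i)+\mathbb E\prod_{i=0}^d\phi_{d-i}(n_i)=2\prod_{i=0}^d\mathbb E\phi_i(n_0). \tag{10}$$

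Let $\mathbb P$ be the law of the schedule and $\mathbb P_0$ the product measure with the same marginals. For indicator functions, (10) shows $\mathbb P\le2\mathbb P_0$ on cylinder sets, hence on all measurable sets. The density of $\mathbb P$ with respect to $\mathbb P_0$ is shift invariant. Since $\mathbb P_0$ is ergodic, the density is constant. Thus $\mathbb P=\mathbb P_0$, a contradiction. □

### 4.3 The Red-Black Preconditioner

Fix $d$ as in Lemma 4, and put $N_0=2|\mathcal N|(d+1)(d+2)+3$. We now obtain a suitable family $C$ by compressing the operators $B_n$. The symbol $\dagger$ denotes the pseudoinverse.

**Lemma 5** *In the Red-Black setting with odd $N_x\ge N_0$, there is a linear map $V:\mathbf R^{1+d}\to\operatorname{ran}\nabla^*$ such that $\|(\sigma\nabla^*)^\dagger V\|<\frac12$, the family $C(n)=V^*B_nV$ is admissible, and $\mathcal D(C)\ne0$.*

*Proof* The Jacobi matrix $J=I-\operatorname{diag}(T)^{-1}T$ is diagonalizable, with eigenvalues in $(-1,1)$. If $Je=ce$ with $c\ne0$, following the three half-sweeps shows that

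$$Su=c^2u\qquad\text{for}\quad u=(c\,e_{\rm red},\ e_{\rm black}). \tag{11}$$

As $N_x$ is odd, the reflection $i\mapsto N_x-1-i$ preserves the colors. It also commutes with $T$ and $J$. The images that are odd under this reflection form a space of dimension $N_y(N_x-1)/2$. Each eigenspace of $J$ has dimension at most $N_y$, because an eigenvector is determined by its values for $i=0$. Hence $S$ has odd eigenvectors for at least $(N_x-3)/4$ distinct eigenvalues in $(0,1)$.

Select such eigenvectors $u_{il}$, with distinct eigenvalues $g_{il}$, for $1\le i\le(d+1)(d+2)/2$ and $1\le l\le|\mathcal N|$. They can be taken $T$-orthonormal. The images $Tu_{il}$ are odd, so they have mean zero and lie in $\operatorname{ran}\nabla^*$. Choose $h_i\in\mathbf R^{1+d}$ such that the $h_ih_i^T$ form a basis of the symmetric matrices. For weights $s_{il}>0$, let

$$V=\sum_{i,l}\sqrt{s_{il}}\,(Tu_{il})\,h_i^T,\qquad\text{so that}\qquad V^*B_nV=\sum_{i,l}s_{il}\,(1-g_{il}^n)\,h_ih_i^T.$$

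For fixed $i$, the functions $n\mapsto1-g_{il}^n$ are linearly independent on $\mathcal N$. Indeed, a combination vanishing on $\mathcal N$ also vanishes at $n=0$, while a non-trivial sum of $|\mathcal N|+1$ real exponentials has at most $|\mathcal N|$ zeros. Thus $(s_{il})\mapsto C$ is the restriction of a linear isomorphism.

All $C(n)$ are positive definite. Scaling the weights down shows that admissibility and the norm bound hold on a non-empty open set of weights. By Lemma 4, this set contains weights with $\mathcal D(C)\neq0$. □

*Remark 2* For the schedule $1,2,1,2,\dots$, identity (10) fails for $d=1$ when $\phi_0=\phi_1$ is the indicator function of $\{1\}$. Hence $N_0=27$ suffices.

### 4.4 The Functional

Fix $V$ and $C$ as in Lemma 5. By Lemma 3, the mobility is continuous, non-constant and positive near $t=0$. So there is a compact interval $\mathcal T\subset(0,\frac12]$ on which $m>0$ and which contains points $t',t''$ with $m(t')<m(t'')$.

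For a $2\pi$-periodic function $\vartheta$ with values in $\mathcal T$, put

$$\kappa(\varphi)=\frac{\big(1-m(\vartheta(\varphi))\big)\cos\varphi\sin\varphi}{\cos^2\varphi+m(\vartheta(\varphi))\sin^2\varphi},\qquad\bar\kappa=\frac1{2\pi}\int_0^{2\pi}\kappa(\varphi)\,d\varphi. \tag{12}$$

Along $\dot\xi=-m\lambda$, $\dot\lambda=\xi$, the function $\kappa$ is the derivative of the logarithmic radius with respect to the polar angle. If $\vartheta=t'$ in the first and third quadrant and $\vartheta=t''$ in the other two, integration gives

$$2\pi\bar\kappa=\log\frac{m(t'')}{m(t')}>0.$$

By approximation, we can fix a smooth $\vartheta$ with $\bar\kappa>0$. For $z\in\mathbf R^2\setminus\{0\}$, we write $\vartheta(z)$ for its value at the polar angle of $z$.

Next, fix $R>0$ such that, for all $z=(\xi,\lambda)$, all $t\in\mathcal T$, all $k$ and all realizations,

$$\|(\zeta,\mu)-\lambda\omega_*^k(t)\|_t\le|z|\quad\Longrightarrow\quad|\mu+\zeta-2\beta_k\lambda-2\Gamma_k\mu|\le\tfrac R2|z|. \tag{13}$$

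Let $\chi:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $(z,\rho)\in\mathbf R^2\times\mathbf R^d$ and a parameter $\eta>0$, define

$$\psi(z,\rho)=\frac{|\rho|^2}{2}\Big[t'+(\vartheta(z)-t')\,\chi\Big(\eta\log\frac{|\rho|}{R|z|}\Big)\Big],$$

extended by continuity. This function is positively homogeneous of degree two and smooth away from the origin. Thus it is continuously differentiable, and $\|D^2\psi\|\le\Lambda_0$ for some $\Lambda_0$. Moreover,

$$D_\rho\psi(z,\rho)=\vartheta(z)\rho\qquad\text{for }|\rho|<R|z|. \tag{14}$$

The square bracket takes values in $\mathcal T$, and $D^2_{\rho\rho}\psi$ differs from the bracket times the identity by $\mathcal O(\eta)$. We fix $\eta$ so small that $cI\le D_{\rho\rho}^2\psi\le(1-c)I$ with $c=\frac12\min\mathcal T$. Finally, let $\Lambda=\Lambda_0+2\Lambda_0^2/c+1$ and

$$\Psi_\varepsilon(z,\rho)=\tfrac12\Lambda\varepsilon^2z_1^2+\tfrac12(1-\Lambda\varepsilon^2)z_2^2+\psi(\varepsilon z,\rho).$$

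Only $\varepsilon>0$ remains to be chosen.

**Lemma 6** *For all small $\varepsilon$, there are a linear isometry $E:\mathbf R\times\mathbf R\times\mathbf R^d\to Y$ and a proper, lower semi-continuous, strongly convex $\mathcal G$ with*

$$\sigma\nabla^*E(p_1,p_2,p_3)=V(p_1+\varepsilon p_2,\,p_3),\qquad(I+\sigma\partial\mathcal G)^{-1}=E\circ D\Psi_\varepsilon\circ E^*. \tag{15}$$

*Proof* The map $E_0p=(\sigma\nabla^*)^\dagger V(p_1+\varepsilon p_2,p_3)$ has norm less than one for $\varepsilon\le1$, and its range is orthogonal to $\ker\nabla^*$. Since $\dim\ker\nabla^*\ge N_xN_y\ge d+2$, there is an isometry $E_1$ into $\ker\nabla^*$. Then $E=E_0+E_1(I-E_0^*E_0)^{1/2}$ is an isometry with the first property.

By Young's inequality, the second derivative of $\psi(\varepsilon z,\rho)$ in a direction $(z',\rho')$ lies between

$$\tfrac c2|\rho'|^2-(\Lambda-1)\varepsilon^2|z'|^2\qquad\text{and}\qquad(1-\tfrac c2)|\rho'|^2+(\Lambda-1)\varepsilon^2|z'|^2.$$

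For small $\varepsilon$, this gives $0\le D^2\Psi_\varepsilon\le(1-\varepsilon^2)I$ away from the origin. So $\Psi_\varepsilon\circ E^*$ is convex with a $(1-\varepsilon^2)$-Lipschitz derivative. Therefore

$$\sigma\mathcal G=(\Psi_\varepsilon\circ E^*)^*-\tfrac12\|\cdot\|^2$$

is proper, lower semi-continuous and strongly convex. Inverting $I+\sigma\partial\mathcal G=\partial(\Psi_\varepsilon\circ E^*)^*$ gives the second property. □

### 4.5 Growth of the Iterates

*Proof of Theorem 1(ii).* Take $\mathcal F=0$ and $\mathcal G$ from Lemma 6. The resolvent maps $0$ to $0$, so the origin is a saddle point. Since $\mathcal G$ is strongly convex, $\mathcal G^*$ is finite and has a Lipschitz derivative.

*Step 1: Reduction.* The map $V$ is injective. Choose the initial guess such that $V^*x^0=(1,0)$ and $v^0=0$. Then $v_1^k=0$ for all $k$, and we may write

$$V^*x^k=(\xi^k,\varepsilon\zeta^k),\qquad v_2^k=E(\varepsilon^2\nu^k,\lambda^k,\varepsilon\mu^k).$$

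Abbreviate

$$\hat\xi^k=2\xi^{k+1}-\xi^k,\qquad\tilde z^k=(\hat\xi^k+\varepsilon^2\nu^k,\ \lambda^k+\varepsilon\hat\xi^k),\qquad\rho^k=\mu^k+2\zeta^{k+1}-\zeta^k.$$

By (15) and the homogeneity of $D\psi$, iteration (2) becomes

$$\begin{cases}
\xi^{k+1}=\xi^k-\varepsilon\big(a_k(\lambda^k+\varepsilon\nu^k)+\beta_k^T\mu^k\big),\\
\zeta^{k+1}=\zeta^k-\beta_k(\lambda^k+\varepsilon\nu^k)-\Gamma_k\mu^k,\\
\nu^{k+1}=\Lambda\tilde z_1^k+D_{z_1}\psi(\tilde z^k,\rho^k),\\
\lambda^{k+1}=\tilde z_2^k+\varepsilon^2\big(D_{z_2}\psi(\tilde z^k,\rho^k)-\Lambda\tilde z_2^k\big),\\
\mu^{k+1}=D_\rho\psi(\tilde z^k,\rho^k).
\end{cases} \tag{16}$$

*Step 2: The fast variables.* Put $z^k=(\xi^k,\lambda^k)$, $\omega^k=(\zeta^k,\mu^k)$, $t_k=\vartheta(z^k)$ and

$$\delta_k=\frac{\|\omega^k-\lambda^k\omega_*^k(t_k)\|_{t_k}}{|z^k|},\qquad C_0=2\big(\Lambda+\Lambda_0(1+R)\big).$$

We claim that, for small $\varepsilon$ and all $k\ge0$,

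$$z^k\ne0,\qquad\delta_k\le1,\qquad|\nu^k|\le C_0|z^k|. \tag{17}$$

In the following, the constants in $\mathcal O(\cdot)$ do not depend on $k$, $\varepsilon$ or the realization.

For $k=0$, we have $z^0=(1,0)$ and $\delta_0=\nu^0=0$. Assume (17) for some $k$. Then $\omega^k=\mathcal O(|z^k|)$, and the first line of (16) gives $\tilde z^k=z^k+\mathcal O(\varepsilon|z^k|)$. The second line and (13) give

$$|\rho^k|\le\big(\tfrac R2+\mathcal O(\varepsilon)\big)|z^k|<R|\tilde z^k|.$$

In particular, $|D\psi(\tilde z^k,\rho^k)|\le\Lambda_0(1+R)|\tilde z^k|$. The first and fourth line now yield

$$z^{k+1}=z^k+\varepsilon\big(-m_k(t_k)\lambda^k,\ \xi^k\big)+\mathcal O\big((\varepsilon\delta_k+\varepsilon^2)|z^k|\big). \tag{18}$$

Hence $z^{k+1}\ne0$ and $t_{k+1}-t_k=\mathcal O(\varepsilon)$. The third line gives $|\nu^{k+1}|\le\frac12C_0|\tilde z^k|\le C_0|z^{k+1}|$.

By (14), $\mu^{k+1}=t_k\rho^k+\mathcal O(\varepsilon|z^k|)$. Up to an error of this order, $\omega^{k+1}$ thus results from $\omega^k$ by one step of (7), with slope $t_k$ and with $\lambda^k\beta_k$ in place of $\beta_k$. The same step maps $\lambda^k\omega_*^k(t_k)$ to $\lambda^k\omega_*^{k+1}(t_k)$. With $\theta<1$ a common contraction factor for $t\in\mathcal T$, we obtain

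$$\|\omega^{k+1}-\lambda^k\omega_*^{k+1}(t_k)\|_{t_k}\le\big(\theta\delta_k+\mathcal O(\varepsilon)\big)|z^k|.$$

Both $\omega_*^{k+1}(t)$ and the norm $\|\cdot\|_t$ are Lipschitz in $t\in\mathcal T$. Replacing $\lambda^k,t_k,|z^k|$ by their successors therefore gives

$$\delta_{k+1}\le\theta\delta_k+\mathcal O(\varepsilon).$$

This closes the induction. It also shows $\delta_k=\mathcal O(\varepsilon)$, so the error in (18) is $\mathcal O(\varepsilon^2|z^k|)$.

*Step 3: Averaging.* For $z\ne0$ with polar angle $\varphi$, let

$$W(z)=\log|z|+\int_0^\varphi\big(\bar\kappa-\kappa(s)\big)\,ds.$$

The integral is $2\pi$-periodic, hence bounded. The derivative $DW$ is locally Lipschitz and homogeneous of degree $-1$. With $\varphi_k$ the angle of $z^k$, (18) gives

$$W(z^{k+1})-W(z^k)=\varepsilon h_k(\varphi_k)+\mathcal O(\varepsilon^2),\qquad\varphi_{k+1}-\varphi_k=\mathcal O(\varepsilon), \tag{19}$$

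where

$$h_k(\varphi)=DW(\cos\varphi,\sin\varphi)\cdot\big(-m_k(\vartheta(\varphi))\sin\varphi,\ \cos\varphi\big).$$

The random functions $h_k$ do not depend on $\varepsilon$. They form a stationary ergodic sequence and are uniformly bounded and Lipschitz. By (12), there is a $c_0>0$ such that

$$\mathbb Eh_k(\varphi)=\bar\kappa\,\big(\cos^2\varphi+m(\vartheta(\varphi))\sin^2\varphi\big)\ge2c_0\qquad\text{for all }\varphi.$$

By the ergodic theorem and equicontinuity, the averages of the $h_k$ converge almost surely, uniformly in $\varphi$. Using bounded convergence, we can thus fix $L$, independently of $\varepsilon$, such that

$$Z_k=\min_\varphi\frac1L\sum_{i=0}^{L-1}h_{k+i}(\varphi)\qquad\text{satisfies}\qquad\mathbb EZ_k\ge c_0.$$

The second part of (19) gives $\frac1L\sum_{i=0}^{L-1}h_{k+i}(\varphi_{k+i})\ge Z_k-\mathcal O(L\varepsilon)$. We average this inequality over $k$ and apply the ergodic theorem to $(Z_k)$. Together with the first part of (19), this yields

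$$\liminf_{k\to\infty}\frac{\log|z^k|}{k}\ge\varepsilon c_0-\mathcal O(L\varepsilon^2)\qquad\text{almost surely.}$$

The right-hand side is positive for small $\varepsilon$. So $\|x^k\|+\|v^k\|$ grows exponentially.

Finally, the resolvent in (2) is nonexpansive and fixes the origin, so $\|v^k\|\le3\|A\|\sum_{i=0}^k\|x^i\|$. Exponential growth of $\|x^k\|+\|v^k\|$ therefore forces $\limsup_k\|x^k\|^{1/k}>1$. □

## 5 TV-Regularized Denoising

The functional of Section 4 is adapted to the schedule. If the schedule may be chosen instead, convergence already fails for $L^1$-TV denoising,

$$\min_u\ \|u-f\|_1+\alpha\|\nabla u\|_1.$$

We use the algorithm of [2, Table 6]. Its data are $\mathcal F=\|\cdot-f\|_1$, $\mathcal K=\tau\nabla$, the indicator function $\mathcal G$ of $\{\|p\|_\infty\le\alpha/\tau\}$, and the Red-Black preconditioner. The mechanism is classical parametric resonance.

**Proposition 1** *Let $n\ne n'$ be positive integers, let $\alpha,\sigma>0$, and let $f$ be a constant image on a grid with $N_x,N_y\ge3$. There are a scaling $\tau>0$, a periodic sequence $(n_k)$ with values in $\{n,n'\}$ and an initial guess for which the primal iterates are periodic and not constant.*

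*Proof* Near the fixed point $(x,v)=(f,0)$, the resolvent in (2) is the translation by $-Af$. Let $Su=gu$ with $u\neq0$. As long as the coefficients stay small, the iteration preserves the form $x^k=f+\xi^ku$, $v^k=\lambda^kAu$, and

$$\begin{bmatrix}\xi^{k+1}\\ \lambda^{k+1}\end{bmatrix}=R_{n_k}(g)\begin{bmatrix}\xi^k\\ \lambda^k\end{bmatrix},\qquad R_n(g)=\begin{bmatrix}1&g^n-1\\1&2g^n-1\end{bmatrix}.$$

Let $g=1-\delta^2$. In the variables $(\xi,\delta\lambda)$,

$$R_n(g)=I+\delta\begin{bmatrix}0&-n\\1&0\end{bmatrix}+\mathcal O(\delta^2).$$

Take $L=\lfloor\pi/(2\delta\sqrt n)\rfloor$, $L'=\lfloor\pi/(2\delta\sqrt{n'})\rfloor$ and $\Pi(g)=R_{n'}(g)^{L'}R_n(g)^L$. As $\delta\to0$, in these variables,

$$\Pi(1-\delta^2)\to\begin{bmatrix}0&-\sqrt{n'}\\1/\sqrt{n'}&0\end{bmatrix}\begin{bmatrix}0&-\sqrt n\\1/\sqrt n&0\end{bmatrix}=-\begin{bmatrix}\sqrt{n'/n}&0\\0&\sqrt{n/n'}\end{bmatrix}.$$

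We can thus fix $\delta$, and with it $L,L'\ge1$, such that $\det(I+\Pi(1-\delta^2))<0$. On the other hand, $\Pi(0)=0$, because $R_n(0)=R_{n'}(0)$ has square zero. By continuity, $\Pi(g)$ has the eigenvalue $-1$ for some $g\in(0,1)$.

The largest eigenvalue of the Jacobi matrix depends continuously on $\tau$. It tends to $0$ as $\tau\to0$ and to $1$ as $\tau\to\infty$. By (11), this $g$ is an eigenvalue of $S$ for some $\tau$.

Now repeat $L$ steps with $n$ inner iterations followed by $L'$ steps with $n'$, starting from a small eigenvector of $\Pi(g)$ for $-1$. The pair $(\xi^k,\lambda^k)$ changes sign after every $L+L'$ steps. The sequence $\xi^k$ is not identically zero, since otherwise $\lambda^k$ would vanish as well. □

## 6 Discussion and Conclusions

Feasibility of each individual step does not ensure convergence of PDR when the number of inner iterations varies. Among stationary ergodic schedules with finitely many values, only independent ones can give a guarantee for all problems, and they do so if $\max\mathcal N\le3\min\mathcal N$. In particular, any non-integer average number of inner iterations greater than one can be realized safely, by drawing independently between the two neighboring integers. No periodic rule achieves this. By Remark 1, the convergence result covers the TV and TGV algorithms of [2].

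The divergence result is a worst-case statement. The growth rate that we prove is small, the penalty is not the total variation, and we make no claim about typical images. It remains open whether a short cycle such as $1,2,1,2,\dots$ can fail for TV or TGV denoising itself. We have also not determined whether the ratio $3$ in Theorem 1(i) can be increased, and rules that choose $n_k$ from the current iterate are not covered.
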